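# ON LAGGING THE DIFFUSIVITY IN MATRIX-FREE NEWTON–KRYLOV METHODS: LOCAL CONVERGENCE AND THE CONTRAST THRESHOLD $e^{\pi}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-free Newton–Krylov method for $\nabla\cdot D(u)\nabla u-g(u)+f=0$ can save evaluations of $D$ by lagging it in the finite differences. We determine the worst-case local convergence rate of this method. The setting is a Dirichlet problem on a cube of dimension at most three, discretized by central differences on a sufficiently fine grid, with $D$, $g$, and the solution smooth, $D>0$, and $g'\ge0$ on the solution. If $D$ varies over the solution by a factor of at most $\kappa$, then the eigenvalues of the iteration matrix are asymptotically confined to two tangent discs of diameter $(\log\kappa)/\pi$, and no smaller closed set suffices. For $\kappa<e^\pi$, the method converges locally at every rate between $(\log\kappa)/\pi$ and one, provided the forcing terms and difference steps are small. The tolerances and the radius of convergence are mesh independent, and neither $D'$ nor $f$ need be small. For each $\kappa>e^\pi$, the method is unstable on some problem. Constant damping moves the threshold to $e^{2\pi}$, and the optimal worst-case factor per step for polynomial acceleration is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

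**Key words.** matrix-free Newton–Krylov methods, lagged diffusivity, Picard iteration, nonlinear diffusion, local convergence, mesh independence

**AMS subject classifications.** 65H10, 65F10, 65N22

## 1. Introduction.

We are concerned with the nonlinear diffusion equation

$$\nabla\cdot D(U)\nabla U-g(U)+f=0\quad\text{in }\Omega=(0,1)^d,\qquad d\le3, \tag{1.1}$$

with Dirichlet boundary conditions. On a uniform grid with spacing $h$ and $n$ interior nodes, central differences give the system

$$F_i(u)\equiv\frac1{h^2}\sum_{j\sim i}D\Big(\frac{u_i+u_j}2\Big)(u_j-u_i)-g(u_i)+f_i=0, \tag{1.2}$$

where $j\sim i$ runs over the $2d$ neighbors of the interior node $i$.

A *matrix-free Newton–Krylov method* for (1.2) replaces each product $F'(u)v$ by a difference quotient, so $D$ is evaluated on the whole grid at every linear iteration. To avoid this expense, Brown, Walker, Wasyk, and Woodward [3] considered the *lagged approximation*

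$$\tilde F_i(u,w)\equiv\frac1{h^2}\sum_{j\sim i}D\Big(\frac{u_i+u_j}2\Big)(w_j-w_i)-g(w_i)+f_i \tag{1.3}$$

and the quotients

$$\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}. \tag{1.4}$$

Their local convergence theorem [3, Thm. 2.12] requires $n\|F'(u_*)^{-1}\|\omega_*<1/2$, where $u_*$ is the solution and $\omega_*$ bounds the error in (1.4) for $\|v\|\le1$ as $\sigma\to0$. They note that (1.3) normally violates this condition. Yet it succeeded throughout three of their four families of tests.

We ask which property of the problem guarantees that lagging works. The answer is a bound on the *contrast* $\max D(U)/\min D(U)$ of the diffusivity over the solution. Suppose that the contrast is at most $\kappa$, where $\kappa>1$, and that $g'(U)\ge0$. Set

$$\ell\equiv\frac{\log\kappa}{\pi},\qquad \Sigma_\kappa\equiv\{\lambda\in\mathbb C:|\lambda|^2\le\ell\,|\operatorname{Im}\lambda|\}. \tag{1.5}$$

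The set $\Sigma_\kappa$ consists of the two closed discs with centers $\pm\mathrm i\ell/2$ and radius $\ell/2$. We show that, for smooth solutions and $h\to0$, it is the smallest closed set that captures the eigenvalues of the iteration matrix for all such problems. The worst-case local convergence factor is therefore $\ell$, which is less than one exactly when $\kappa<e^\pi\approx23.14$.

With exact linear solves and $\sigma\to0$, the method is the Picard (or Kačanov) iteration in $D$ combined with Newton's method in $g$. For iterations of this type, see [9], [11], [12], and for their acceleration see [13]. The rate estimates known to us rest on a contraction constant in which a Lipschitz constant of $D$ multiplies a bound on $\nabla U$. This product must be small or be offset by a small time step, as in [12]. The energy arguments used for coefficients $D(|\nabla U|)$, as in [8], need a potential structure that (1.1) lacks. Eigenvalue clustering for convection-diffusion matrices preconditioned by their diffusion part is studied in [1]. We know of no earlier bound on the local rate for (1.1) in terms of the contrast alone.

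Several of our tools are classical. The substitution $w=D(U)^zv$ used below is a complex-parameter version of the exponential change of variables in semiconductor modeling [16]; for $z=1$ it is the linearized Kirchhoff transformation. The solvability of conductivity equations whose coefficient lies in a complex half-plane is basic to the theory of composites [14]. The passage from a spectral set to an optimal polynomial method follows [7], and the nonlinear perturbation argument is in the tradition of [2], [4], [5], [15].

In section 2, we locate the spectrum, first for the differential operator and then for (1.2), and we develop a mesh-independent local convergence analysis. In section 3, we show that the results are sharp, treat damping and acceleration, and return to the test problems of [3]. Section 4 contains a summary.

We assume throughout that $D\in C^3(\mathbb R)$ is positive and that $g\in C^2(\mathbb R)$. (Only their values near the range of the solution matter.) The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Iterates carry the prescribed boundary values, while vectors in $\mathbb R^n$ or $\mathbb C^n$ are extended by zero to the boundary nodes. Arithmetic is exact.

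## 2. The lagged finite-difference framework.

For neighboring nodes, put $\partial_{ij}v\equiv(v_j-v_i)/h$ and $\mu_{ij}v\equiv(v_i+v_j)/2$. We write $\sum_{ij}$ for a sum over the grid edges with at least one interior endpoint, each counted once. Define

$$A(u)\equiv-\tilde F_w(u,u),\qquad B(u)\equiv-F'(u)-A(u).$$

Summation by parts gives

$$\begin{aligned}
\phi^TA(u)v&=\sum_{ij}D(\mu_{ij}u)\,\partial_{ij}v\,\partial_{ij}\phi+\sum_ig'(u_i)v_i\phi_i,\\
\phi^TB(u)v&=\sum_{ij}D'(\mu_{ij}u)\,\partial_{ij}u\;\mu_{ij}v\;\partial_{ij}\phi .
\end{aligned} \tag{2.1}$$

The idealized lagged step is $u\mapsto u+A(u)^{-1}F(u)$. Its derivative at a solution is the *iteration matrix*

$$T\equiv-A^{-1}B.$$

### 2.1. The continuous iteration operator.

We begin with the differential analogue of $T$, for which the argument is exact. In this subsection, $\Omega$ may be any bounded open set in any dimension. Let $U$ be Lipschitz continuous with $g'(U)\ge0$, and give the complex space $H^1_0(\Omega)$ the inner product

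$$(v,\phi)_U\equiv\int_\Omega D(U)\nabla v\cdot\nabla\bar\phi+g'(U)v\bar\phi .$$

Define $\mathcal T$ by

$$(\mathcal Tv,\phi)_U=-\int_\Omega v\,\nabla[D(U)]\cdot\nabla\bar\phi\qquad\text{for all }\phi\in H_0^1(\Omega). \tag{2.2}$$

This operator is bounded from $L^2$ to $H_0^1$, and hence it is compact on each of these spaces. Set

$$C_P\equiv\sup_{v\ne0}\frac{\|v\|_{L^2}}{\|v\|_U},\qquad
\beta\equiv\sup_{v\neq0}\frac{\|v\,D(U)^{-1/2}\nabla[D(U)]\|_{L^2}}{\|v\|_U}.$$

The usual contraction argument gives $\|\mathcal T^k\|_U\le\beta^k$. In the following theorem, $\beta$ enters only to the first power.

**THEOREM 2.1.** *Suppose that $U$ is Lipschitz continuous, $g'(U)\ge0$, and the contrast is at most $\kappa$. Then the spectrum of $\mathcal T$ lies in $\Sigma_\kappa$. Moreover, for $k\ge1$ and $v\in H_0^1(\Omega)$,*

$$\|\mathcal T^kv\|_{L^2}\le2e^{\pi/2}C_P\,\ell^k\|v\|_U,\qquad
\|\mathcal T^k\|_U\le2e^{\pi/2}(\ell+\beta)\,\ell^{k-1}. \tag{2.3}$$

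*Proof.* Let $a=\log D(U)-\alpha$, with the constant $\alpha$ chosen so that $|a|\le\pi\ell/2$. For $z\in\mathbb C$, define $\mathcal M(z)$ by

$$(\mathcal M(z)w,\phi)_U=\int_\Omega e^{-za}\big[D(U)\nabla w\cdot\nabla\bar\phi+g'(U)w\bar\phi\big].$$

Since $\nabla v+zv\nabla a=e^{-za}\nabla(e^{za}v)$, we have the factorization

$$I-z\mathcal T=\mathcal M(z)\,e^{za}. \tag{2.4}$$

Multiplication by $e^{za}$ is an isomorphism of $H_0^1$. If $|\operatorname{Im}z|<1/\ell$, then $\operatorname{Re}e^{-za}$ has a positive lower bound on $\Omega$, so $\mathcal M(z)$ is coercive and $I-z\mathcal T$ is invertible. The first assertion follows because

$$\lambda\notin\Sigma_\kappa\iff\lambda\ne0\ \text{ and }\ |\operatorname{Im}(1/\lambda)|<1/\ell. \tag{2.5}$$

Expand $\mathcal M(z)^{-1}=\sum_k\mathcal N_kz^k$ for $|z|<1/\ell$. Then $\mathcal N_0=I$, and each $\mathcal N_k$ is self-adjoint because $\mathcal M(z)^*=\mathcal M(\bar z)$. Carathéodory's lemma [6, Chap. 2] states that an analytic function $1+\sum_{k\ge1}c_kz^k$ with positive real part on $|z|<R$ satisfies $|c_k|\le2R^{-k}$. Applying it to $(\mathcal M(z)^{-1}v,v)_U$ for unit vectors $v$ gives $\|\mathcal N_k\|_U\le2\ell^k$.

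Inverting (2.4) and comparing Taylor coefficients, we obtain

$$\mathcal T^k=\sum_{j=0}^k\frac{(-a)^j}{j!}\,\mathcal N_{k-j}.$$

The bounds (2.3) follow by summation from

$$\|a^jw\|_{L^2}\le C_P\Big(\frac{\pi\ell}2\Big)^j\|w\|_U,\qquad
\|a^jw\|_U\le\Big[\Big(\frac{\pi\ell}2\Big)^j+j\beta\Big(\frac{\pi\ell}2\Big)^{j-1}\Big]\|w\|_U.\qquad∎$$

### 2.2. The discrete iteration matrix.

On the grid, the factorization (2.4) holds only approximately. To control the error, we let $\Delta_h$ be the standard discrete Laplacian and use the norms

$$|v|_0\equiv h^{d/2}\|v\|,\qquad |v|_1\equiv\Big(h^d\sum_{ij}|\partial_{ij}v|^2\Big)^{1/2},\qquad|v|_2\equiv|\Delta_hv|_0 .$$

We fix $\kappa>1$ and $M>0$ and call a real grid function $u$ *admissible* if it satisfies the following.

*Assumption* 2.2. The quantities $|u_i|$, $|\partial_{ij}u|$, and $|(\Delta_hu)_i|$ are at most $M$ wherever they are defined. For all nodes $i$ and $j$,

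$$g'(u_i)\ge-Mh,\qquad\log D(u_i)-\log D(u_j)\le\log\kappa+Mh .$$

Corollary 2.6 below shows that smooth solutions of (1.1) give rise to admissible solutions of (1.2). In the rest of section 2, the positive constants $c$, $C$, and $h_0$ may depend on $d,D,g,\kappa,M$ and on the other quantities fixed in each statement. They do not depend on $h$ or on the admissible function.

**LEMMA 2.3.** *For $v\in\mathbb C^n$, we have $|v|_0\le|v|_1\le|v|_2$ and*

$$\|v\|_\infty+\Big(h^d\sum_{ij}|\partial_{ij}v|^4\Big)^{1/4}\le C|v|_2. \tag{2.6}$$

*If $u$ is admissible and $\xi\in\mathbb R^n$ satisfies $|\xi|_2\le1$, then*

$$|A(u)v+D(u)\Delta_hv|_0+|B(u)v|_0\le C|v|_1, \tag{2.7}$$

$$|[F'(u+\xi)-F'(u)]v|_0+|[A(u+\xi)-A(u)]v|_0\le C|\xi|_2|v|_2 . \tag{2.8}$$

*Proof.* It suffices to consider real $v$. The grid functions $2^{d/2}\prod_l\sin(k_l\pi x_l)$, $1\le k_l<1/h$, are orthonormal with respect to $|\cdot|_0$. They are eigenvectors of $-\Delta_h$ with eigenvalues $\Lambda_k\ge4|k|^2$. This gives the ordering of the norms. Since $d\le3$, the sum $\sum_k\Lambda_k^{-2}$ is bounded independently of $h$, and the Cauchy–Schwarz inequality gives $\|v\|_\infty\le C|v|_2$.

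The same expansion shows that the second difference $\Delta_h^{(l)}$ in direction $l$ satisfies $|\Delta_h^{(l)}v|_0\le|v|_2$. Along a grid line in that direction, put $y_r=(v_{r+1}-v_r)/h$. Then

$$\sum_ry_r^4=-\sum_rv_r\frac{y_r^3-y_{r-1}^3}h\le\frac32\|v\|_\infty\sum_r(y_r^2+y_{r-1}^2)\,|(\Delta_h^{(l)}v)_r|.$$

Summing over these lines and applying the Cauchy–Schwarz inequality yields $(h^d\sum y^4)^{1/2}\le3\|v\|_\infty|v|_2$. This proves (2.6).

Next, define the $C^2$ function $Q(s,t)\equiv\frac12\int_0^1D'(s+\tau(t-s)/2)\,d\tau$. Then $D(\mu_{ij}u)=D(u_i)+(u_j-u_i)Q(u_i,u_j)$, and so

$$\begin{aligned}
F_i(u)&=D(u_i)(\Delta_hu)_i+\sum_{j\sim i}Q(u_i,u_j)(\partial_{ij}u)^2-g(u_i)+f_i,\\
-(A(u)v)_i&=D(u_i)(\Delta_hv)_i+\sum_{j\sim i}Q(u_i,u_j)\,\partial_{ij}u\,\partial_{ij}v-g'(u_i)v_i .
\end{aligned} \tag{2.9}$$

For admissible $u$, both $F'(u)v$ and $-A(u)v$ therefore equal $D(u)\Delta_hv$ plus bounded multiples of nearby values and first differences of $v$. This gives (2.7).

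Finally, put $y=u+\tau\xi$ with $0\le\tau\le1$. By (2.9), the $\tau$-derivatives of $F'(y)v$ and $A(y)v$ are sums of bounded multiples of terms of the types

$$\xi v\,\Delta_hy,\quad\xi\,\Delta_hv,\quad v\,\Delta_h\xi,\quad\xi v(\partial y)^2,\quad\xi\,\partial y\,\partial v,\quad v\,\partial y\,\partial\xi,\quad\partial\xi\,\partial v,\quad\xi v.$$

Estimate undifferenced factors in the maximum norm, first differences in the discrete $L^4$ norm, and Laplacians in $|\cdot|_0$. By (2.6), each term has norm at most $C|\xi|_2|v|_2$, and (2.8) follows. ∎

**THEOREM 2.4.** *Let $K$ be a compact subset of the strip $|\operatorname{Im}z|<1/\ell$. There exist $h_0$ and $C$ such that, if $h\le h_0$ and $u$ is admissible, then*

$$|v|_2\le C\,|[A(u)+zB(u)]v|_0\qquad\text{for all }z\in K,\ v\in\mathbb C^n. \tag{2.10}$$

*Proof.* Let $a_i=\log D(u_i)-\alpha$, with $\alpha$ chosen so that $|a_i|\le(\pi\ell+Mh)/2$. For small $h$ and $z\in K$, the numbers $e^{za_i}$ lie in a fixed compact convex subset of the open right half-plane. So do their averages $\gamma_{ij}\equiv\mu_{ij}(e^{za})$. Consequently, $e^{-za_i}$ and $1/\gamma_{ij}$ are bounded and have real parts at least $c$.

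Set $w_i=e^{za_i}v_i$ and $b_{ij}=(D'/D)(\mu_{ij}u)\,\partial_{ij}u$. The discrete product rule reads

$$\partial_{ij}w=\gamma_{ij}\,\partial_{ij}v+\partial_{ij}(e^{za})\,\mu_{ij}v .$$

Since $|u_j-u_i|\le Mh$, Taylor expansion of $s\mapsto e^{z(\log D(s)-\alpha)}$ about $\mu_{ij}u$ gives $\partial_{ij}(e^{za})=z\gamma_{ij}b_{ij}+O(h)$. Hence

$$\partial_{ij}v+zb_{ij}\,\mu_{ij}v=\gamma_{ij}^{-1}\partial_{ij}w+O(h)\,\mu_{ij}v . \tag{2.11}$$

We have $|v|_0\le C|w|_0$, and so (2.11) also shows that $|v|_1\le C|w|_1$.

Let $r=[A(u)+zB(u)]v$. Taking $\phi=\bar w$ in (2.1) and using (2.11), we find

$$\bar w^Tr=\sum_{ij}D(\mu_{ij}u)\Big[\gamma_{ij}^{-1}|\partial_{ij}w|^2+O(h)\,\mu_{ij}v\;\partial_{ij}\bar w\Big]+\sum_ig'(u_i)e^{-za_i}|w_i|^2 .$$

Multiplying by $h^d$ and taking real parts gives

$$|w|_0|r|_0\ge c|w|_1^2-Ch|v|_0|w|_1-Ch|w|_0^2\ge\frac c2|w|_1^2$$

for small $h$. Thus $|v|_1\le C|r|_0$. By (2.7), $|D(u)\Delta_hv|_0\le|r|_0+C|v|_1$, which proves (2.10). ∎

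The choices $z=0$ and $z=1$ show that $A(u)$ and $F'(u)$ are invertible, with inverses bounded uniformly in $h$. For a polynomial $p$, define

$$\rho_\kappa(p)\equiv\max_{\lambda\in\Sigma_\kappa}|p(\lambda)|.$$

**COROLLARY 2.5.** *Let $\epsilon>0$, a polynomial $p$, and $t>\rho_\kappa(p)$ be given. There exist $h_0$ and $C$ such that, if $h\le h_0$ and $u$ is admissible, then every eigenvalue of $T=-A(u)^{-1}B(u)$ is within distance $\epsilon$ of $\Sigma_\kappa$, and*

$$|p(T)^kv|_2\le Ct^k|v|_2\qquad\text{for all }k\ge0,\ v\in\mathbb C^n. \tag{2.12}$$

*Proof.* Decrease $\epsilon$, if necessary, so that $|p|\le t$ on the curve $\Gamma=\{\lambda:\operatorname{dist}(\lambda,\Sigma_\kappa)=\epsilon\}$. By (2.5), the set

$$K=\{0\}\cup\{1/\lambda:\operatorname{dist}(\lambda,\Sigma_\kappa)\ge\epsilon\}$$

is a compact subset of the strip. For $z=1/\lambda\in K$, we have $(\lambda I-T)^{-1}=z(A+zB)^{-1}A$. By (2.7) and (2.10), this inverse exists and is uniformly bounded with respect to $|\cdot|_2$. Now (2.12) follows from

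$$p(T)^k=\frac1{2\pi\mathrm i}\oint_\Gamma p(\lambda)^k(\lambda I-T)^{-1}d\lambda.\qquad∎$$

**COROLLARY 2.6.** *Suppose that $U\in C^4(\bar\Omega)$ solves (1.1), $g'(U)\ge0$, and the contrast is at most $\kappa$. Let the $f_i$ and the boundary values in (1.2) be the nodal values of $f$ and $U$. Then, for all small $h$, (1.2) has a solution $u_*$ with $|u_*-U|_2=O(h^2)$. It is admissible with the same $\kappa$ and with $M$ independent of $h$.*

*Proof.* The restriction of $U$ to the grid is admissible for some $M$. Pairing opposite neighbors in (2.9) and expanding gives $|F(U)|_0=O(h^2)$. Consider the map

$$\xi\mapsto\xi-F'(U)^{-1}F(U+\xi).$$

By (2.10) with $z=1$ and by (2.8), its value at zero is $O(h^2)$ and its derivative is $O(|\xi|_2)$, both with respect to $|\cdot|_2$. It is therefore a contraction of a ball of radius $O(h^2)$ into itself. By (2.6), its fixed point satisfies $\|\xi\|_\infty=O(h^2)$, whence $\partial_{ij}\xi=O(h)$ and $\|\Delta_h\xi\|_\infty=O(1)$. Thus $u_*=U+\xi$ is admissible after $M$ is enlarged. ∎

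### 2.3. A local convergence analysis.

We recall the linear solver of [3], with zero initial guess. If $F(u)=0$, it returns $s=0$. Otherwise, it starts from $v_1=-F(u)/\|F(u)\|$. At stage $m$, it computes the quotient $q_m$ in (1.4) with $v=v_m$ and a difference step $\sigma_m\ne0$. It obtains $v_{m+1}$ by orthonormalizing $q_m$ against $v_1,\dots,v_m$, and it stops if $q_m$ lies in their span.

The approximate solution is $s=\sum_{l\le m}c_lv_l$. The coefficients are chosen so that $F(u)+\sum_{l\le m}c_lq_l$ has least norm (GMRES) or is orthogonal to $v_1,\dots,v_m$ (the Arnoldi method). The norm of this vector is the *recursive residual norm*.

To include damping and acceleration, we fix a real polynomial $p(\lambda)=\sum_{\nu=0}^Np_\nu\lambda^\nu$ with $N\ge1$ and $p(1)=1$.

> **ALGORITHM 2.7: LAGGED NEWTON–KRYLOV METHOD WITH WEIGHTS $p$**
>
> Let $u_0$ be given. For $k=0,1,\dots$:
>
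> 1. Set $y_0=u_k$.
> 2. For $\nu=0,\dots,N-1$, choose a forcing term $\eta_{k\nu}\in[0,1)$ and run the linear solver at $y_\nu$ until the recursive residual norm is at most $\eta_{k\nu}\|F(y_\nu)\|$. With the resulting $s$, set $y_{\nu+1}=y_\nu+s$.
> 3. Set $u_{k+1}=\sum_{\nu=0}^Np_\nu y_\nu$.

For $p(\lambda)=\lambda$, this is Algorithm 2.5 of [3] with the approximation (1.3). For $p(\lambda)=1-\theta+\theta\lambda$, it is the same method with step length $\theta$. Each cycle evaluates $D$ on the grid $N$ times and never evaluates $D'$.

In the next lemma, the errors in the individual quotients combine without the factor $n$ that appears in [3]. The reason is that $g$ acts componentwise.

**LEMMA 2.8.** *There exist $h_0$, $\epsilon_0>0$, and $C$ with the following property. Let $h\le h_0$, and let $u_*$ be an admissible solution of (1.2) with iteration matrix $T$. Suppose that, in cycle $k$, the forcing terms are at most $\eta$, the difference steps have modulus at most $\sigma$, and*

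$$\epsilon\equiv\eta+\sigma+|u_k-u_*|_2\le\epsilon_0 .$$

*Then $u_{k+1}$ is defined, and*

$$|u_{k+1}-u_*-p(T)(u_k-u_*)|_2\le C\epsilon\,|u_k-u_*|_2. \tag{2.13}$$

*Proof.* Consider the first linear solve. Write $u=u_k$, $\xi=u-u_*$, and $A_*=A(u_*)$. By (1.3),

$$q_l=-A(u)v_l-\zeta_l,\qquad\zeta_l\equiv\frac{g(u+\sigma_lv_l)-g(u)}{\sigma_l}-g'(u)v_l .$$

Since $\|v_l\|_\infty\le1$, Taylor's theorem gives $|(\zeta_l)_i|\le C\sigma(v_l)_i^2$. The $v_l$ are orthonormal, so the $n\times m$ matrix with entries $(v_l)_i^2$ has column sums one and row sums at most one. Its spectral norm is therefore at most one. It follows that

$$E\equiv(\zeta_1,\dots,\zeta_m)(v_1,\dots,v_m)^T\quad\text{satisfies}\quad\|E\|\le C\sigma .$$

With $\hat A\equiv A(u)+E$, we have $q_l=-\hat Av_l$ for $l\le m$, and the recursive residual norm is $\|F(u)-\hat As\|$. By (2.8),

$$|(\hat A-A_*)v|_0\le C\epsilon|v|_2 .$$

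For small $\epsilon_0$, (2.10) with $z=0$ then gives $|v|_2\le C|\hat Av|_0$, so $\hat A$ is invertible at every stage.

The orthonormalization process stops for some $m\le n$. At that stage, $q_1,\dots,q_m$ form a basis of $\operatorname{span}\{v_1,\dots,v_m\}$, which contains $F(u)$. Both methods then have zero recursive residual. Thus the stopping test is met at or before this stage.

At the stage where it is met, $|\hat As-F(u)|_0\le\eta|F(u)|_0$. Lemma 2.3 gives $|F(u)|_0\le C|\xi|_2$, so $|s|_2\le C|\xi|_2$. In the identity

$$A_*(\xi+s-T\xi)=(A_*-\hat A)s+[\hat As-F(u)]+[F(u)-F'(u_*)\xi],$$

each term on the right has $|\cdot|_0$-norm at most $C\epsilon|\xi|_2$. Hence

$$|y_1-u_*-T\xi|_2\le C\epsilon|\xi|_2 .$$

By (2.7) and (2.10), $T$ is uniformly bounded with respect to $|\cdot|_2$. After decreasing $\epsilon_0$, we can therefore repeat the argument $N$ times to obtain $|y_\nu-u_*-T^\nu\xi|_2\le C\epsilon|\xi|_2$ for $\nu\le N$. Since $\sum p_\nu=1$, (2.13) follows. ∎

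We can now state the main convergence result.

**THEOREM 2.9.** *Suppose that $\rho_\kappa(p)<t<1$. There exist positive $h_0$, $\delta_*$, $\eta_*$, $\sigma_*$, and $C$, depending only on $d,D,g,\kappa,M,p$, and $t$, for which the following holds. Let $h\le h_0$, and let $u_*$ be a solution of (1.2) satisfying Assumption 2.2. If $|u_0-u_*|_2\le\delta_*$, all forcing terms are at most $\eta_*$, and all difference steps have modulus in $(0,\sigma_*]$, then Algorithm 2.7 does not break down, and*

$$|u_k-u_*|_2\le Ct^k|u_0-u_*|_2,\qquad\|F(u_k)\|\le Ct^k\|F(u_0)\| \tag{2.14}$$

*for every $k$. In particular, this applies to $p(\lambda)=\lambda$ whenever $\kappa<e^\pi$ and $(\log\kappa)/\pi<t<1$.*

*Proof.* Choose $t_1\in(\rho_\kappa(p),t)$, and define

$$|v|_*\equiv\sup_{k\ge0}t_1^{-k}|p(T)^kv|_2 .$$

By Corollary 2.5, $|v|_2\le|v|_*\le C_1|v|_2$ with $C_1$ independent of $h$. Also $|p(T)v|_*\le t_1|v|_*$. If the tolerances are small and $|u_k-u_*|_*\le C_1\delta_*$, then Lemma 2.8 gives

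$$|u_{k+1}-u_*|_*\le\big[t_1+C_1C(\eta_*+\sigma_*+C_1\delta_*)\big]\,|u_k-u_*|_* .$$

Choose $\delta_*$, $\eta_*$, and $\sigma_*$ so that the lemma applies and the bracket is at most $t$. Induction gives the first bound in (2.14).

By Lemma 2.3 and (2.10) with $z=1$, we have $c|\xi|_2\le|F(u_*+\xi)|_0\le C|\xi|_2$ for small $|\xi|_2$. This gives the second bound. Finally, $\rho_\kappa(p)=\ell$ for $p(\lambda)=\lambda$. ∎

*Remark.* Taking $E=0$ in the proof of Lemma 2.8 shows that Theorem 2.9 also holds for any other linear solver, preconditioned or not, whose step at $u$ satisfies $\|F(u)-A(u)s\|\le\eta_*\|F(u)\|$.

## 3. Sharpness and consequences.

We first show that every point of $\Sigma_\kappa$ is needed. We then evaluate $\rho_\kappa(p)$ for the choices of $p$ of greatest interest and compare the bounds with the experiments in [3].

### 3.1. Attainable eigenvalues.

No special nonlinearity is required for sharpness. It is enough to vary $f$, keeping the boundary values zero.

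**THEOREM 3.1.** *Suppose that, on an interval $[0,b]$, $D$ is monotone with $\max D/\min D=\kappa$, and $g'\ge0$. Let $\lambda_0\in\Sigma_\kappa$ and $\epsilon>0$. Then there is a $U\in C_c^\infty(\Omega)$ with $0\le U\le b$ for which the following holds. If $f=g(U)-\nabla\cdot D(U)\nabla U$ and $u_*$ is the solution given by Corollary 2.6, then, for all small $h$, the iteration matrix at $u_*$ has an eigenvalue within $\epsilon$ of $\lambda_0$.*

*Proof.* Since zero is not an isolated point of $\Sigma_\kappa$, we may assume that $\lambda_0\ne0$. Put $z_0=1/\lambda_0$, so that $|\operatorname{Im}z_0|\ge1/\ell$. We make three approximations, each of which moves the eigenvalue by an arbitrarily small amount.

*Step 1: A layered profile.* Let $W=W(x_1)$ be measurable with values in $[0,b]$, and set

$$\gamma=D(W)^{1-z},\qquad k^2=(d-1)\pi^2+g'(W)/D(W)\ge0 .$$

Let $G_W(z)=\varphi(1)$, where

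$$\varphi'=\psi/\gamma,\qquad\psi'=k^2\gamma\varphi,\qquad\varphi(0)=0,\quad\psi(0)=1 .$$

The function $G_W$ is entire. If $W$ is smooth and $G_W(z)=0$, then $w=\varphi(x_1)\prod_{l\ge2}\sin\pi x_l$ is a nonzero element of $H_0^1$ that satisfies

$$-\nabla\cdot\gamma\nabla w+g'(W)D(W)^{-z}w=0 .$$

Thus $\mathcal M(z)w=0$. By (2.4), $1/z$ is an eigenvalue of the operator $\mathcal T_W$ defined by (2.2) with $U=W$.

Choose $b_1\in(0,b]$ so that

$$|\log D(b_1)-\log D(0)|=\pi/|\operatorname{Im}z_0| .$$

This is possible because the right side is at most $\log\kappa$. Let $W$ equal $0$ on $(0,s)$ and $b_1$ on $(s,1)$. Use the subscripts $0$ and $1$ for the two layers, and put $C_j(x)=\cosh k_jx$ and $S_j(x)=\int_0^xC_j$. Then

$$G_W(z)=\frac{S_0(s)C_1(1-s)}{\gamma_0}+\frac{C_0(s)S_1(1-s)}{\gamma_1},$$

which vanishes exactly when

$$\Big(\frac{D(b_1)}{D(0)}\Big)^{z-1}=-\frac{S_0(s)C_1(1-s)}{C_0(s)S_1(1-s)}. \tag{3.1}$$

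At $z=z_0$, the left side is a negative real number. The right side takes every negative value as $s$ ranges over $(0,1)$. We can therefore choose $s$ so that $G_W(z_0)=0$, and $G_W$ is not identically zero.

Approximate this step function almost everywhere by smooth functions with values in $[0,b]$. By Gronwall's inequality, the corresponding entire functions converge locally uniformly. Hurwitz's theorem then provides a smooth $W$ for which $\mathcal T_W$ has an eigenvalue as close to $\lambda_0$ as desired.

*Step 2: Zero boundary values.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,-2]$, and one on $[-1,\infty)$. For $\tau>0$, define

$$\chi_\tau(x)=\chi\Big(\tau\sum_l\log\big(x_l(1-x_l)\big)\Big),\qquad U_\tau=\chi_\tau W .$$

Then $U_\tau\in C_c^\infty(\Omega)$ and $0\le U_\tau\le b$. With $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$, we have $\varrho|\nabla\chi_\tau|\le C\tau$. Also, $\chi_\tau=1$ outside a boundary layer whose width tends to zero with $\tau$. Hence

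$$\big\|\varrho\,\nabla[D(U_\tau)-D(W)]\big\|_{L^\infty}\to0\qquad\text{as }\tau\to0. \tag{3.2}$$

Write (2.2) as $\mathcal A\mathcal T_W=-\mathcal B$ for $W$ and as $\mathcal A_\tau\mathcal T_\tau=-\mathcal B_\tau$ for $U_\tau$, where $\mathcal A,\mathcal B,\mathcal A_\tau,\mathcal B_\tau$ map $H_0^1$ to $H^{-1}$. Then

$$\mathcal T_\tau-\mathcal T_W=-\mathcal A_\tau^{-1}\big[(\mathcal B_\tau-\mathcal B)+(\mathcal A_\tau-\mathcal A)\mathcal T_W\big],$$

and $\mathcal A_\tau^{-1}$ is uniformly bounded. By (3.2) and Hardy's inequality $\|v/\varrho\|_{L^2}\le C\|\nabla v\|_{L^2}$, we have $\mathcal B_\tau\to\mathcal B$ in norm. By dominated convergence, $\mathcal A_\tau\to\mathcal A$ strongly. Since $\mathcal T_W$ is compact, it follows that $\mathcal T_\tau\to\mathcal T_W$ in norm on $H^1_0$.

Under norm convergence, each nonzero eigenvalue of a compact limit is a limit of eigenvalues of the approximating operators [10, Chap. IV, sect. 3]. We fix a small $\tau$ and put $U=U_\tau$ and $\mathcal T=\mathcal T_\tau$.

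*Step 3: Discretization.* Identify a vector in $\mathbb C^n$ with the function that takes its values on the cubes of side $h$ centered at the interior nodes and is zero elsewhere. Then $|\cdot|_0$ is the $L^2$ norm. Let $P_h$ be the orthogonal projection of $L^2$ onto these functions, and let $T_h$ be the iteration matrix at $u_*$. It suffices to show that $T_hP_h\to\mathcal T$ in norm on $L^2$. Since $\mathcal T$ is compact, this follows if $T_hP_hv_h\to\mathcal Tv$ strongly whenever $h\to0$ and $v_h\to v$ weakly.

Put $y_h=T_hP_hv_h$. Testing $Ay_h=-BP_hv_h$ with $\bar y_h$ in (2.1) gives $|y_h|_1\le C\|v_h\|_{L^2}$. The piecewise multilinear interpolants of the $y_h$ are thus bounded in $H_0^1$, and they differ from $y_h$ by $O(h)$ in $L^2$. By Rellich's theorem, every subsequence of $y_h$ has a further subsequence that converges in $L^2$ to some $y\in H_0^1$.

For $\phi\in C_c^\infty(\Omega)$, restricted to the grid, we have

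$$h^d(A\phi)^Ty_h=-h^d(B^T\phi)^TP_hv_h .$$

By (2.1), (2.9), and $\|u_*-U\|_\infty=O(h^2)$,

$$A\phi\to-\nabla\cdot D(U)\nabla\phi+g'(U)\phi,\qquad B^T\phi\to\nabla[D(U)]\cdot\nabla\phi$$

uniformly. Also $P_hv_h\to v$ weakly. In the limit we obtain (2.2) with $y$ in place of $\mathcal Tv$. Hence $y=\mathcal Tv$, and the whole sequence converges. ∎

The corollary below shows that the number $\rho_\kappa(p)$ in Theorem 2.9 cannot be lowered.

**COROLLARY 3.2.** *Let $D$, $g$, and $b$ be as in Theorem 3.1, and let $0<t<\rho_\kappa(p)$. There is a problem (1.1) with a solution $U\in C_c^\infty(\Omega)$, $0\le U\le b$, such that the spectral radius of $p(T)$ exceeds $t$ for all small $h$.*

*For each such $h$, there exist a norm $\|\cdot\|_*$, a bounded neighborhood $\mathcal V$ of $u_*$, and starting points $u_0\ne u_*$ arbitrarily close to $u_*$ with the following property. If the forcing terms and difference steps are sufficiently small, then the iterates of Algorithm 2.7 satisfy*

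$$\|u_{k+1}-u_*\|_*\ge t\,\|u_k-u_*\|_*$$

*as long as $u_0,\dots,u_k\in\mathcal V$. If $t>1$, they leave $\mathcal V$, and we call the method unstable.*

*Proof.* Apply Theorem 3.1 at a point where $|p|$ attains its maximum on $\Sigma_\kappa$. This gives the first assertion.

Fix $h$, and let $r>t$ be the spectral radius of $p(T)$. Split $\mathbb R^n=X_+\oplus X_-$ into the invariant subspaces belonging to the eigenvalues of modulus $r$ and to the others. There exist $t<t_1<t_2<r$ and norms on these subspaces such that $p(T)$ multiplies lengths by at least $t_2$ on $X_+$ and by at most $t_1$ on $X_-$. Let $\|\xi\|_*$ be the larger of the norms of the components $\xi_+$ and $\xi_-$.

Choose $\mathcal V$ and the tolerances so that the remainder in (2.13) has $\|\cdot\|_*$-norm at most $\frac12(t_2-t_1)\|u_k-u_*\|_*$. If $\xi=u_k-u_*$ satisfies $\|\xi_+\|_*\ge\|\xi_-\|_*$, then $\xi'=u_{k+1}-u_*$ satisfies

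$$\|\xi'_+\|_*\ge\tfrac12(t_1+t_2)\|\xi\|_*\ge\|\xi'_-\|_* .$$

The conclusion follows by induction for any small nonzero $u_0-u_*\in X_+$. ∎

### 3.2. Choices of $p$.

Theorem 2.9 and Corollary 3.2 identify $\rho_\kappa(p)$ as the worst-case local convergence factor per cycle in the limit of fine grids. Without damping, it equals $\ell$, so the threshold $e^\pi$ is sharp. We now optimize over $p$.

**THEOREM 3.3.** (a) *Let $p_\theta(\lambda)=1-\theta+\theta\lambda$. If $\kappa<e^{2\pi}$, then*

$$\min_{\theta>0}\rho_\kappa(p_\theta)=\frac{4\ell}{4+\ell^2}<1,\qquad\text{attained at}\quad\theta=\frac{4-\ell^2}{4+\ell^2}.$$

*If $\kappa>e^{2\pi}$ and $D$ and $g$ are as in Theorem 3.1, then there is a single problem of contrast at most $\kappa$ on which, for all small $h$, the method is unstable for every fixed $\theta>0$.*

(b) *For every $\kappa>1$, the infimum of $\rho_\kappa(p)^{1/N}$ over all $N\ge1$ and all real polynomials $p$ of degree at most $N$ with $p(1)=1$ is*

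$$q\equiv\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* (a) Put $r=\ell/2$. For $\theta>0$,

$$\rho_\kappa(p_\theta)=\sqrt{(1-\theta)^2+\theta^2r^2}+\theta r .$$

The vector $(2r,1-r^2)$ has length $1+r^2$, so the Cauchy–Schwarz inequality gives

$$(1+r^2)\sqrt{(1-\theta)^2+\theta^2r^2}\ \ge\ 2r(1-\theta)+(1-r^2)\theta r=2r-(1+r^2)\theta r .$$

Thus $\rho_\kappa(p_\theta)\ge2r/(1+r^2)$. If $r<1$, then equality holds at $\theta=(1-r^2)/(1+r^2)>0$.

If $r>1$, then Theorem 3.1 with $\lambda_0=(1+\mathrm i)r$ gives an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$. Then $|p_\theta(\lambda)|>1$ for every $\theta>0$, and the proof of Corollary 3.2 applies.

(b) By (2.5), the function

$$\Psi(\lambda)\equiv\tanh\frac{\log\kappa}{4\lambda}$$

maps the complement of $\Sigma_\kappa$ in the Riemann sphere conformally onto the unit disc, with $\Psi(\infty)=0$ and $\Psi(1)=q$. The rest is the standard argument (cf. [7]). The function $p\Psi^N$ is analytic on this complement, so the maximum principle gives $q^N\le\rho_\kappa(p)$.

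Conversely, let $P_N$ be the polynomial part of the expansion of $\Psi^{-N}$ at infinity. It has degree $N$ and real coefficients. For $q<\tau<1$, the curve $|\Psi|=\tau$ has $\Sigma_\kappa$ inside it and the point $1$ outside it. The integral

$$\frac1{2\pi\mathrm i}\oint_{|\Psi|=\tau}\frac{\Psi(\zeta)^{-N}}{\zeta-\lambda}\,d\zeta$$

equals $P_N(\lambda)$ for $\lambda$ inside the curve and $P_N(\lambda)-\Psi(\lambda)^{-N}$ for $\lambda$ outside. Hence $\rho_\kappa(P_N)=O(\tau^{-N})$ and $P_N(1)=q^{-N}+O(\tau^{-N})$. For $p=P_N/P_N(1)$, this gives $\rho_\kappa(p)=O((q/\tau)^N)$. Let $N\to\infty$ and then $\tau\to1$. ∎

Thus, for every finite contrast, there are weights depending only on $\kappa$ to which Theorem 2.9 applies. The optimal factor $q$ is the same as in the classical conjugate gradient bound for condition number $\kappa$.

### 3.3. The test problems.

The experiments in [3] use four diffusivities, with prescribed solutions whose amplitude is set by a parameter $c$. In cases 1 and 2, $D(u)=(u^2+u+1)^{\pm1/2}$, $g(u)=u^2$, and $U$ has range $[0,c/16]$. In case 4, $D$ is a conductivity from Richards's equation, $g=0$, and $U$ has range $[1/16,\,1/16+c/256]$.

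These three cases satisfy the hypotheses of Corollary 2.6, after a rescaling of the square in case 4. Table 1 lists their contrasts and the iteration counts reported in [3] for 160,000 unknowns.

**TABLE 1.** *Contrast and rate bound (both rounded) for the tests in* [3].

| Case | $c$ | $\kappa$ | $\ell$ | Nonlinear iterations with lagging |
|---|---|---|---|---|
| 1 | 10 | 1.42 | 0.112 | 9 |
| 2 | 1 | 1.03 | 0.010 | 6 |
| 2 | 2 | 1.07 | 0.021 | 8 |
| 2 | 5 | 1.19 | 0.055 | 8 |
| 2 | 10 | 1.42 | 0.112 | 10 |
| 4 | 1 | 1.01 | 0.005 | 4 |
| 4 | 2 | 1.03 | 0.010 | 5 |
| 4 | 5 | 1.10 | 0.030 | 6 |
| 4 | 10 | 1.30 | 0.084 | 9 |

All of these contrasts are far below $e^\pi$, and within each case the counts are nondecreasing in $\ell$. The comparison is only qualitative, since the runs in [3] were preconditioned and did not necessarily start near the solution. The only reported failures of lagging occurred in case 3, where $D(u)=u^{3/5}e^u$ vanishes on the boundary. There the contrast is infinite, and our theorems do not apply.

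The nonlinearities of cases 1 and 2 also satisfy the hypotheses of Theorem 3.1, with $\kappa=\sqrt{b^2+b+1}$. Let $b_*\approx22.6$ be the positive root of $b^2+b+1=e^{2\pi}$. On sufficiently fine grids, the undamped method converges locally for every smooth solution with $0\le U\le b<b_*$. For each $b>b_*$, it is unstable for some smooth solution with $0\le U\le b$.

## 4. Summary and conclusions.

We have analyzed the lagged approximation of [3] for smooth, nondegenerate diffusion problems with $g'\ge0$ on the solution. The factorization (2.4) turns the eigenvalue problem for the iteration into a conductivity problem with the complex coefficient $D(U)^{1-z}$. That problem is coercive as long as the argument of the coefficient varies by less than $\pi$, which is the origin of the constant $e^\pi$.

Corollary 2.5 and Theorem 3.1 identify $\Sigma_\kappa$ as the exact limiting spectral set. Theorem 2.9 converts this into local convergence of the matrix-free algorithm, with tolerances and a discrete $H^2$ radius that do not depend on the mesh. The worst-case factor per step is $(\log\kappa)/\pi$ without damping and $4\ell/(4+\ell^2)$ with the best constant damping when $\kappa<e^{2\pi}$. With polynomial acceleration, it can be brought arbitrarily close to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

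The sizes of $D'$ and $f$ do not enter these rates, although they affect how fine the grid and how close the initial guess must be. The analysis does not cover global convergence, degenerate diffusivities, or convective terms such as the gravity term in Richards's equation.
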